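# The Latent Dimension of Set Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent set prediction pairs $N$ predictions with their targets by Euclidean distance in a learned space. It needs no hand-made matching cost and uses $N$ decoder passes instead of $N^2$. How much is lost by matching without consulting the task loss has remained unknown. We determine the worst-case loss up to constant factors, for losses in $[0,1]$, finite output spaces, and unrestricted networks at their optimum. The answer is governed by the latent dimension $C$ and a bound $D\ge1$ on the dependence among the targets. One can take $D=O(1)$ for independent or determinantal targets, and $D=2N$ always. For every task, latent matching is within $60\sqrt{D/C}$ per head of exhaustive matching on the true loss. Conversely, if $D\le C$ and $N$ exceeds a constant multiple of $C$, there is a task on which every optimal latent model predicts worse by $\Omega(\sqrt{D/C})$. The dimension that guarantees a small excess risk $\varepsilon$ is therefore $\Theta(\min\{N,D/\varepsilon^2\})$.

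## 1 Introduction

A model that outputs a set has $N$ prediction heads, and the training data do not say which head should produce which element. Permutation invariant training (PIT) [2, 3] decides this by computing the loss of every head on every target and solving an assignment problem. When the elements are sequences, each of the $N^2$ losses costs a teacher-forced pass through a decoder.

Preechakul et al. [1] proposed **latent set prediction** (LSP) to avoid this cost. An encoder sends each target, separately from the others, to a point of $\mathbb R^C$. These points are matched to the latent vectors of the heads by Euclidean distance, and only matched pairs are decoded. The method rests on the expectation that a learned Euclidean distance can stand in for any loss. The theorem in [1] shows convergence when the latent vectors are free variables. It does not compare the latent assignment with the best one.

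The comparison matters when the input does not determine the targets, as with the radiology reports studied in [1]. The best head for one target then depends on which other targets occur, and the encoder does not see them. In dimension $N+1$ the encoder can record a target's loss under every head, but this is the $N\times N$ table again.

Can a dimension far below $N$ do almost as well? We show that, in the worst case, this is decided by how strongly the targets depend on each other. For bounded losses, finite output spaces and unrestricted networks, our contributions are:

1. We prove that Euclidean matching in dimension $C$ comes within $O(\sqrt{D/C})$ per head of PIT, for every loss and every target distribution with dependence number at most $D$, where $D\ge1$. The bound does not involve $N$.
2. We prove a matching lower bound for $D\le C\le N/c_1$, where $c_1$ is an absolute constant. It allows latent vectors of infinite precision, and it applies to the quality of the learned predictions.
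3. We show that an extra factor of $\log(2N)$ in the dimension makes the guarantee tolerate errors in the latent vectors of a size independent of $N$.

## 2 Related works

**Set prediction.** Assignment losses are standard in speech separation [2], detection [3] and general set prediction [4]. Wagstaff et al. [5] showed that sum pooling needs dimension $N$ to represent all continuous functions of $N$ real inputs. Their result concerns sets as inputs. We know of no earlier bound on the dimension needed for latent matching.

**Matching with limited information.** The LSP encoder resembles a bidder who sends one message without seeing the other bidders. Dobzinski, Nisan and Oren [6] proved that short messages cannot give a near-optimal matching under arbitrary correlations. Our hard task adapts their hidden item idea. Their bound counts bits, so it does not apply to real vectors.

The closest positive results are by Ahmadian, Cohen and Roghani. In their model each request keeps a short menu of edges. They obtain a $1-\varepsilon$ approximation from $\varepsilon^{-2}$ edges, sampled from a fractional plan, under a spread condition [7]. Their follow-up [8] treats near-optimality under independent arrivals. We also use sampled menus, and claim no novelty for their existence under independence. Our menu lemma covers every joint distribution, with the optimal order in the dependence number.

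**Techniques.** Separating frequent from rare edges comes from stochastic matching [9], and a quadratic objective over matching rules appears in [10]. Lemma A.1 uses the exchange argument of discrete convex analysis [11]. The embeddings draw on the moment curve [12], hashing with a stash [13], and the interpolation certificate of sparse recovery [14].

## 3 Latent matching

### 3.1 Notations

All networks may see the input $x$, so we fix $x$ and omit it. A **task** consists of a finite target space $\mathcal Y$, a finite prediction space $\mathcal A$, a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$, and a random set $Y\subseteq\mathcal Y$ with $|Y|\le N$. An element of $\mathcal A$ may be a distribution over sentences, with $\ell$ a clipped and rescaled teacher-forced loss.

An **assignment** is an injection $\pi:Y\to[N]$. The **PIT risk** of predictions $\hat y\in\mathcal A^N$ is
$$R(\hat y)=\frac1N\,\mathbb E\min_\pi\sum_{y\in Y}\ell(\hat y_{\pi(y)},y),\qquad R^*=\min_{\hat y}R(\hat y).$$

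In LSP, head $j$ has a **latent vector** $s_j\in\mathbb R^C$ and target $y$ has a **guiding vector** $g_y\in\mathbb R^C$. The latent assignment is
$$\pi_{s,g}=\operatorname*{argmin}_\pi\sum_{y\in Y}\|s_{\pi(y)}-g_y\|_2. \tag{1}$$
Among tied assignments we take the one minimizing $\sum_y\xi_{y\pi(y)}$, where the $\xi_{yj}$ are independent and uniform on $[0,1]$. Our upper bounds hold for any tie-breaking. The **latent risk** is
$$R_C(\hat y)=\inf_{s,g}\frac1N\,\mathbb E\sum_{y\in Y}\ell(\hat y_{\pi_{s,g}(y)},y)\ \ge\ R(\hat y).$$

This is the task loss that LSP minimizes when its networks are unrestricted. The additional latent loss of [1] does not change the infimum, since shrinking all vectors by a common factor preserves (1). The $s_j$ in the proof of Theorem 4.1 can be taken distinct, so a decoder can map $s_j$ to $\hat y_j$.

### 3.2 Method

Algorithm 1 outlines our construction of the latent vectors. It has to overcome two difficulties.

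First, a target can name only a few heads, while the heads left free by the other targets are random. We choose a matching rule whose unused capacity changes by at most one unit when one target is added. Weak dependence among targets then implies weak dependence among free heads.

Second, (1) must place every target. In our low-dimensional embedding, a target forced off its menu can pay a very large cost and displace many others. Step 4 makes this unlikely.

---

**Algorithm 1** Construction of the latent vectors, with $K\approx C/10$

1. Compute how often the optimal assignment gives each target to each head.
2. Split these frequencies into a sparse part and a diffuse part.
3. Give each target a menu of $O(K)$ heads, containing its sparse part and a sample of its diffuse part.
4. Add $K$ random heads to each menu. Reserve a few heads that accept any target, and a few targets that accept any head.
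5. Encode each menu as a polynomial, and the unreserved heads as points on the moment curve.

---

## 4 Dimension analysis

This section states the results. Complete proofs are in the Appendix.

### 4.1 Dependence of the target set

Let $\mathcal S$ be the family of subsets of $\mathcal Y$ of size at most $N$. For $F:\mathcal S^2\to\mathbb R$, let $\|F\|_\square$ be the least $\lambda$ such that
$$|F(A,B)-F(A',B)-F(A,B')+F(A',B')|\le\lambda\,|A\triangle A'|\,|B\triangle B'|$$
for all arguments. With $Y'$ an independent copy of $Y$, define the **dependence number**
$$\operatorname{dep}(Y)=\frac1N\sup_{\|F\|_\square\le1}\big(\mathbb EF(Y,Y)-\mathbb EF(Y,Y')\big). \tag{2}$$
Informally, it counts how many targets move together. Section 5 bounds it for common models.

### 4.2 Impact of latent matching on task loss

**Theorem 4.1.** *Let $D\ge1$. In every task with $\operatorname{dep}(Y)\le D$, all $\hat y$ and all $C\ge1$ satisfy*
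$$R_C(\hat y)\le R(\hat y)+60\sqrt{D/C}.$$
*If $C\ge N+1$, then $R_C=R$. In particular, every minimizer $\hat y$ of $R_C$ has $R(\hat y)\le R^*+60\sqrt{D/C}$.*

One might hope that a poor latent assignment only inflates the training loss and leaves the best predictions unchanged. The next result rules this out.

**Theorem 4.2.** *There are absolute constants $c_0,c_1>0$ with the following property. If $1\le D\le C$ and $N\ge c_1C$, then some task has $\operatorname{dep}(Y)\le D$ and $R^*=0$, while every minimizer $\hat y$ of $R_C$ has*
$$R(\hat y)\ge c_0\sqrt{D/C}.$$

### 4.3 The dimension that LSP needs

**Corollary 4.3.** *Let $D\ge1$ and $0<\varepsilon<c_0$. Let $C^*$ be the least $C\ge1$ such that, in every task with $N$ heads and $\operatorname{dep}(Y)\le D$, every minimizer of $R_C$ has PIT risk at most $R^*+\varepsilon$. Then*
$$C^*=\Theta\big(\min\{N,\ D/\varepsilon^2\}\big).$$

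*Proof.* Theorem 4.1 gives the upper bound. If $C\le N/c_1$ and $C<c_0^2D/\varepsilon^2$, apply Theorem 4.2 with $\min\{D,C\}$ in place of $D$. The excess risk is then greater than $\varepsilon$. $\square$

The vectors behind Theorem 4.1 require high precision. A logarithmic factor removes this requirement.

**Theorem 4.4.** *There is an absolute constant $c$ with the following property. Let $D\ge1$ and $\operatorname{dep}(Y)\le D$. Let $K\ge1$ be an integer and $C\ge cK\log(2N)$. For every $\hat y$ there are $s_j,g_y$ in the unit ball whose latent assignment has risk at most $R(\hat y)+c\sqrt{D/K}$. This remains true if each vector is moved by up to $K^{-2}$, even in a way that depends on $Y$.*

## 5 Examples

**Proposition 5.1.** *If $Y=Y_1\cup\dots\cup Y_T$ with independent random sets $Y_t$, and $Y_t'$ are independent copies, then*
$$N\operatorname{dep}(Y)\le\tfrac12\sum_t\mathbb E|Y_t\triangle Y_t'|^2. \tag{3}$$
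*Moreover, the bounds in Table 1 hold.*

| Target set | $\operatorname{dep}(Y)$ at most | Sufficient dimension |
|---|---|---|
| At most $N$ independent elements, each possibly absent | $2$ | $O(\varepsilon^{-2})$ |
| Determinantal, or any strongly Rayleigh set | $4$ | $O(\varepsilon^{-2})$ |
| Independent groups of size at most $\kappa$, with expected sizes summing to at most $N$ | $2\kappa$ | $O(\kappa\varepsilon^{-2})$ |
| First $N$ states of a Markov chain whose transition rows are pairwise within total variation $\theta<1$ | $4(1-\theta)^{-2}$ | $O((1-\theta)^{-2}\varepsilon^{-2})$ |
| Arbitrary | $2N$ | $N+1$ |

Table 1: Dependence numbers and dimensions that give excess risk $\varepsilon$. In every row, $|Y|\le N$.

## 6 Broader Impact and Limitation

The results identify when the linear decoding cost of LSP is compatible with the quality of PIT. They concern the optimum of the population objective. We do not prove that gradient training reaches it or that the encoder has a small network, and we report no experiments.

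The lower bound is a worst case over tasks with a given bound on the dependence number, and particular tasks may need far fewer dimensions. Its targets are dependent even when $D=1$, so we make no sharpness claim for exactly independent targets. The constants are not optimized.

## 7 Conclusion

For bounded losses on finite spaces, a learned Euclidean distance can replace the task loss in the assignment step up to an error $\varepsilon$ per head. For small $\varepsilon$, the worst-case dimension required is $\Theta(\min\{N,D/\varepsilon^2\})$. It is bounded independently of the set size for weakly dependent targets, and it is linear in the set size for arbitrary ones.

# Appendix

## A Proof of the upper bounds

### A.1 Setup

Put $\rho_y=\Pr(y\in Y)$, so that $\sum_y\rho_y\le N$. We discard targets with $\rho_y=0$.

A **fractional matching** on $A\in\mathcal S$ is a nonnegative matrix $H\in\mathbb R^{\mathcal Y\times[N]}$ whose **slacks**
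$$r_y=\mathbf 1_{y\in A}-\sum_jH_{yj},\qquad r_j=1-\sum_yH_{yj}$$
are nonnegative. The vector $r$ is indexed by the disjoint union of the targets and the heads, and its entries lie in $[0,1]$. A **rule** chooses a fractional matching $H(A)$, with slack $r(A)$, for every $A\in\mathcal S$.

Given weights $w_{yj}\in[0,1]$, let $\operatorname{val}(A)$ be the largest weight of a matching on $A$. Given **menus** $L_y\subseteq[N]$, let $\operatorname{val}_L(A)$ be the largest weight when $y$ may use only heads in $L_y$. The bipartite matching polytope is integral, so allowing fractional matchings changes neither value.

### A.2 Stability of the slack

**Lemma A.1.** *For every rule $H^0$ there is a rule $H$ with $\mathbb EH(Y)=\mathbb EH^0(Y)$ and*
$$\|r(A)-r(B)\|_1\le|A\triangle B|\qquad\text{for all }A,B\in\mathcal S.$$

*Proof.* Among rules with the required mean, choose $H$ to minimize $\mathbb E\|r(Y)\|_2^2$. This is a feasible convex quadratic program with linear constraints, so the constraint on the mean has a Lagrange multiplier $\lambda$. The Lagrangian separates over sets. Thus, for each $A$ of positive probability, $H(A)$ minimizes
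$$Q_A(H)=\|r\|_2^2-\langle\lambda,H\rangle$$
over fractional matchings on $A$. For the other sets $A$, redefine $H(A)$ to be a minimizer of $Q_A$.

By passing through $A\cap B$ one element at a time, it suffices to treat $B=A\cup\{u\}$ with $u\notin A$. View $\Delta=H(B)-H(A)$ as a flow, directed from $y$ to $j$ where $\Delta_{yj}>0$ and from $j$ to $y$ where $\Delta_{yj}<0$. Decompose it into directed cycles and directed paths, where each path runs from a vertex of positive net outflow to one of negative net outflow. No arc enters $u$.

Suppose some path does not start at $u$. It then avoids $u$. Let $\chi$ equal $\operatorname{sign}\Delta$ on this path and zero elsewhere. Adding $\chi$ changes a row or column sum only at the two endpoints. At an endpoint $v$ the change is $\pm1$, with the sign of $r_v(A)-r_v(B)\ne0$.

For small $t>0$, the entries, row sums and column sums of $H(A)+t\chi$ and $H(B)-t\chi$ therefore lie between those of $H(A)$ and $H(B)$. Row $u$ is unchanged, so both matrices are feasible. The derivative of $Q_A+Q_B$ at $t=0$ is
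$$-2\sum_{v\text{ endpoint}}|r_v(A)-r_v(B)|<0,$$
which contradicts minimality.

Hence all paths start at $u$. It follows that $\sum_{v\ne u}|r_v(A)-r_v(B)|$ equals the outflow of $u$, which is $1-r_u(B)$. Since $r_u(A)=0$, we get $\|r(A)-r(B)\|_1=1$. $\square$

We will combine this with a consequence of Hölder's inequality. If $f$ is $1$-Lipschitz from $(\mathcal S,|\cdot\triangle\cdot|)$ to $\ell_1$, and $h$ is $\lambda$-Lipschitz to $\ell_\infty$, then
$$F(A,B)=\langle f(A),h(B)\rangle\quad\text{has}\quad\|F\|_\square\le\lambda. \tag{4}$$
The same holds with the arguments exchanged.

### A.3 Short menus under dependence

**Lemma A.2.** *Let $D\ge1$ and $\operatorname{dep}(Y)\le D$. Let $K\ge1$ be an integer and $\varepsilon=\sqrt{D/K}$. For any weights in $[0,1]$ there are menus with $|L_y|\le4K$ and*
$$\mathbb E\operatorname{val}_L(Y)\ge\mathbb E\operatorname{val}(Y)-8\varepsilon N.$$

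*Proof.* Fix an optimal matching for each set. Let $p_{yj}$ be the probability that it pairs $y$ with $j$, given $y\in Y$. Then
$$\sum_jp_{yj}\le1,\qquad\sum_y\rho_yp_{yj}\le1,\qquad\mathbb E\operatorname{val}(Y)=\sum_{y,j}\rho_yw_{yj}p_{yj}.$$

**Step 1: splitting $p$.** For a matrix $z$ with $0\le z\le p$, define
$$\alpha_y=\varepsilon+1-\sum_j(p-z)_{yj},\qquad\beta_j=\varepsilon+1-\sum_y\rho_y(p-z)_{yj},$$
$$\sigma_y=1+\sum_j\frac{z_{yj}}{\beta_j},\qquad t_{yj}=\frac{\min\{\alpha_y,\ \sigma_y\beta_j\}}K.$$
These satisfy
$$\alpha_y\ge\varepsilon+\sum_jz_{yj},\qquad\beta_j\ge\varepsilon+\sum_y\rho_yz_{yj},\qquad\sum_y\rho_y\sigma_y\le2N. \tag{5}$$
The entrywise minimum $z\mapsto\min\{p,t\}$ is a continuous map of the box $[0,p]$ to itself. By Brouwer's theorem we may fix $z$ with $z=\min\{p,t\}$.

Multiplying each edge of the optimal matching by $(p-z)_{yj}/p_{yj}$, with $0/0=0$, gives a rule with mean $\rho_y(p-z)_{yj}$. Let $H$ be the rule that Lemma A.1 produces from it. Then
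$$\mathbb Er_y(Y)=\rho_y(\alpha_y-\varepsilon),\qquad\mathbb Er_j(Y)=\beta_j-\varepsilon. \tag{6}$$

**Step 2: the menus.** Put $j$ in $L_y$ with probability $z_{yj}/t_{yj}$, independently over all pairs and independently of $Y,Y'$. Then
$$\mathbb E|L_y|\le K\sum_j\frac{z_{yj}}{\alpha_y}+K\sum_j\frac{z_{yj}}{\sigma_y\beta_j}\le2K.$$
If $z_{yj}<p_{yj}$, then $z_{yj}=t_{yj}$ and $j$ always belongs to $L_y$. So $H(Y)$ is almost surely supported on the menus.

Define $\hat z_{yj}=t_{yj}\mathbf 1_{j\in L_y}$ and $\kappa_{yj}=\hat z_{yj}/(\alpha_y\beta_j)$. We have
$$\mathbb E\hat z_{yj}=z_{yj},\qquad\operatorname{Var}\hat z_{yj}\le z_{yj}t_{yj},\qquad\kappa_{yj}\le\frac1{K\varepsilon}.$$

Add to $H(Y)$ the matrix with entries $\kappa_{yj}r_y(Y)r_j(Y)$. Then decrease the added entries until no row or column is overfull. The weight removed is at most the total initial excess of the rows and columns. Hence
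$$\operatorname{val}_L(Y)\ge\langle w,H(Y)\rangle+F(Y,Y),\qquad F=F_0-F_1-F_2, \tag{7}$$
where
$$F_0(A,B)=\sum_{y,j}w_{yj}\kappa_{yj}r_y(A)r_j(B),$$
$$F_1(A,B)=\sum_yr_y(A)\Big(\sum_j\kappa_{yj}r_j(B)-1\Big)_+,$$
$$F_2(A,B)=\sum_jr_j(B)\Big(\sum_y\kappa_{yj}r_y(A)-1\Big)_+.$$

**Step 3: decoupling.** For fixed menus, Lemma A.1 and (4) give $\|F_i\|_\square\le1/(K\varepsilon)$ for each $i$. By (2),
$$\mathbb EF(Y,Y)\ge\mathbb EF(Y,Y')-\frac{3DN}{K\varepsilon}=\mathbb EF(Y,Y')-3\varepsilon N.$$
By (5) and (6),
$$\mathbb EF_0(Y,Y')=\sum_{y,j}\rho_yw_{yj}z_{yj}\Big(1-\frac\varepsilon{\alpha_y}\Big)\Big(1-\frac\varepsilon{\beta_j}\Big)\ge\sum_{y,j}\rho_yw_{yj}z_{yj}-2\varepsilon N.$$

**Step 4: column excess.** Let $U_j=\sum_y\hat z_{yj}r_y(Y)/\alpha_y$. Its mean is at most $\beta_j$. Every square-integrable $U$ satisfies $\mathbb E(U-\mathbb EU)_+\le\frac12\sqrt{\operatorname{Var}U}$, so
$$\mathbb EF_2(Y,Y')\le\sum_j\mathbb E(U_j-\beta_j)_+\le\tfrac12\Big(N\sum_j\operatorname{Var}U_j\Big)^{1/2}.$$
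We split the variance by conditioning on $Y$. Since $\mathbb Er_y^2\le\rho_y\alpha_y$,
$$\sum_j\mathbb E\operatorname{Var}(U_j\mid Y)\le\sum_{y,j}\frac{\rho_yz_{yj}t_{yj}}{\alpha_y}\le\frac NK.$$
Next, $\sum_j\operatorname{Var}\mathbb E[U_j\mid Y]=\mathbb EG(Y,Y)-\mathbb EG(Y,Y')$, where
$$G(A,B)=\sum_{y,y'}c_{yy'}r_y(A)r_{y'}(B),\qquad c_{yy'}=\sum_j\frac{z_{yj}}{\alpha_y}\cdot\frac{z_{y'j}}{\alpha_{y'}}\le\frac1K.$$
By (2) and (4), this part is at most $DN/K$. The two parts sum to at most $2\varepsilon^2N$. Therefore $\mathbb EF_2(Y,Y')\le\varepsilon N$.

**Step 5: row excess.** Let $V_y=\sum_j\hat z_{yj}r_j(Y')/\beta_j$. Its mean is at most $\alpha_y$. By Cauchy–Schwarz and (5),
$$\mathbb EF_1(Y,Y')\le\sum_y\rho_y\mathbb E(V_y-\alpha_y)_+\le\tfrac12\Big(2N\sum_y\frac{\rho_y}{\sigma_y}\operatorname{Var}V_y\Big)^{1/2}.$$
We have $\mathbb E\operatorname{Var}(V_y\mid Y')\le\sum_jz_{yj}t_{yj}/\beta_j\le\sigma_y/K$. This contributes at most $N/K$ to the weighted sum of variances.

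As in Step 4, the conditional means give a bilinear form in the slacks. Its coefficients are
$$c_{jj'}=\sum_y\frac{\rho_yz_{yj}}{\beta_j}\cdot\frac{z_{yj'}}{\sigma_y\beta_{j'}}\le\frac1K,$$
so they contribute at most $DN/K$. Therefore $\mathbb EF_1(Y,Y')\le\varepsilon N$.

**Step 6: conclusion.** We have $\mathbb E\langle w,H(Y)\rangle=\sum_{y,j}\rho_yw_{yj}(p-z)_{yj}$. Substituting Steps 3–5 into (7) gives
$$\mathbb E\operatorname{val}_L(Y)\ge\mathbb E\operatorname{val}(Y)-7\varepsilon N.$$
Chebyshev's inequality gives $\Pr(|L_y|>4K)\le1/(2K)\le\varepsilon$. Emptying these long menus loses at most $\varepsilon N$ in expectation. Finally, fix an outcome of the menus that is at least as good as the average. $\square$

### A.4 From menus to Euclidean distance

**Lemma A.3.** *Let $u_{yj}=\langle v_y,\varphi_j\rangle$ with $v_y,\varphi_j\in\mathbb R^{C-1}$. There are $g_y\in\mathbb R^C$ and distinct $s_j\in\mathbb R^C$ such that, for every target set, each minimizer in (1) maximizes $\sum_yu_{y\pi(y)}$.*

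*Proof.* Rescale all $v_y$ by a common factor so that $\|v_y\|\le1$. Put
$$g_y=\big(v_y,\sqrt{1-\|v_y\|^2}\big),\qquad s_j=(\tau\varphi_j,\ \tau^2j).$$
Then $\|s_j-g_y\|=1-\tau\langle v_y,\varphi_j\rangle+O(\tau^2)$. There are finitely many sets and assignments, so any small enough $\tau>0$ works. $\square$

**Lemma A.4.** *Let $100\le K\le N$ and $|L_y|\le4K$ for all $y$. In dimension $10K+2$ there are $s,g$ whose latent assignment has expected weight at least $\mathbb E\operatorname{val}_L(Y)-9N/\sqrt K$.*

*Proof.* Put $\delta=K^{-1/2}$ and $h=\lceil\delta N\rceil$. Since $\delta N\ge10$, we have $h\le1.1\delta N$. Make three independent random choices:

- a uniform set $O$ of $h$ **overflow heads**;
- a set of **wildcards**, containing each $y\in\mathcal Y$ independently with probability $4\delta$;
- for each $y$, a list of $K$ independent uniform **extra heads**.

Let $L_y^+$ consist of $L_y$ and the extra heads of $y$, with $O$ removed. Let $I_y$ be the Lagrange polynomial interpolating $j\mapsto w_{yj}$ on $L_y^+$, and put
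$$q_y(t)=I_y(t)-\Lambda\prod_{i\in L_y^+}(t-i)^2.$$
This polynomial has degree at most $10K$. For large $\Lambda$, it is nonpositive on $[N]\setminus L_y^+$.

Let $v_y$ be the coefficient vector of $q_y$, or $0$ if $y$ is a wildcard. Let $\varphi_j=(1,j,\dots,j^{10K})$, or $0$ if $j\in O$. The scores $u_{yj}=\langle v_y,\varphi_j\rangle$ have three properties:

- $u_{yj}\le w_{yj}$ for all pairs;
- $u_{yj}=0$ if $y$ is a wildcard or $j\in O$;
- $u_{yj}=w_{yj}$ if $y$ is not a wildcard and $j\in L_y^+$.

Apply Lemma A.3. The weight of the latent assignment is then nonnegative and at least the score of any assignment. It remains to exhibit an assignment of high score.

Given $Y$, take a matching that attains $\operatorname{val}_L(Y)$, chosen without reference to the random choices above. Keep the edges that touch neither a wildcard nor $O$. The expected weight dropped is at most $5.1\delta N$.

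The number of non-wildcards in $Y$ is stochastically at most $N-\operatorname{Bin}(N,4\delta)$. By Chebyshev's inequality, it exceeds $N-2h$ with probability at most
$$\frac{4\delta N}{(1.8\delta N)^2}\le\frac2{\delta N}\le2\delta.$$

Suppose it does not. Process the unmatched non-wildcards in a fixed order. Give each a free head outside $O$ from among its extra heads, if there is one. At least $h$ heads outside $O$ are free at all times, so each attempt fails with probability at most $(1-\delta)^K\le e^{-1/\delta}\le\delta^2$. By Markov's inequality, more than $h$ attempts fail with probability at most $\delta$.

If at most $h$ fail, put the failed targets in $O$ and the wildcards on any remaining heads. All new edges have nonnegative score.

The two bad events cost at most $3\delta N$ in expectation. The total expected loss is thus below $9\delta N$, and some outcome of the random choices achieves this bound. $\square$

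*Proof of Theorem 4.1.* Put $w_{yj}=1-\ell(\hat y_j,y)$. Weights are nonnegative and $|Y|\le N$, so every matching extends to an assignment without losing weight. Hence $NR(\hat y)=\mathbb E|Y|-\mathbb E\operatorname{val}(Y)$. Unused latent coordinates may always be set to zero.

If $C\ge N+1$, Lemma A.3 with $\varphi_j=e_j$ and $v_y=(w_{yj})_j$ gives $R_C=R$. If $C\le3600$, the bound is trivial.

Otherwise put $K=\lfloor(C-2)/10\rfloor$. Then $100\le K\le N$ and $K\ge C/11$. Lemmas A.2 and A.4 give
$$R_C(\hat y)-R(\hat y)\le17\sqrt{D/K}\le60\sqrt{D/C}.$$
Finally, if $\hat y$ minimizes $R_C$ and $\hat y^*$ minimizes $R$, then $R(\hat y)\le R_C(\hat y)\le R_C(\hat y^*)\le R^*+60\sqrt{D/C}$. $\square$

### A.5 Impact of errors in the latent vectors

*Proof of Theorem 4.4.* Use the weights $w_{yj}=1-\ell(\hat y_j,y)/2\in[\frac12,1]$ and the menus of Lemma A.2. We seek scores $u_{yj}=\frac14+\langle v_y,\varphi_j\rangle$ with
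$$\|\varphi_j\|\le2,\qquad\|v_y\|\le4\sqrt K,\qquad0\le u\le w,$$
such that $u_{yj}=w_{yj}$ on the menus of most targets. If $N\le K$, take $\varphi_j=e_j$ and $u=w$.

Otherwise draw the $\varphi_j$ independently from $\mathcal N(0,I/C')$ in dimension $C'=C-1$. Let $v_y$ be the vector of least norm with $\langle v_y,\varphi_j\rangle=w_{yj}-\frac14$ for all $j\in L_y$.

The singular values of a $C'\times k$ standard Gaussian matrix, $k\le C'$, lie within $\sqrt k+t$ of $\sqrt{C'}$ with probability at least $1-2e^{-t^2/2}$ [15]. Thus, for large $c$ and each $y$, with probability at least $1-1/(2N)$ all $\|\varphi_j\|\le2$ and the matrix $(\varphi_j)_{j\in L_y}$ has singular values at least $\frac12$. The latter gives $\|v_y\|\le4\sqrt K$.

Condition on $(\varphi_j)_{j\in L_y}$ with $\|v_y\|\le4\sqrt K$. For each $j\notin L_y$, the event $|\langle v_y,\varphi_j\rangle|>\frac14$ has probability at most $2e^{-C'/(512K)}$. So, for large $c$, all requirements hold for $y$ with probability at least $1-1/N$.

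Reset $v_y=0$ for the targets that fail, and reset all vectors to zero if some $\|\varphi_j\|>2$. Since $1/N\le\sqrt{D/K}$, for some outcome the expected best score of an assignment is at least $\mathbb E\operatorname{val}(Y)-9N\sqrt{D/K}$.

Let $g_y$ extend $v_y/(4\sqrt K)$ to a unit vector by one more coordinate, and let $s_j=(\varphi_j/(2K),0)$. For a unit vector $g$ and any $s$,
$$0\le\|g-s\|-1+\langle g,s\rangle\le\|s\|^2/2.$$
After the allowed perturbations, each distance is therefore within $3K^{-2}$ of $1-(u_{yj}-\frac14)/(8K^{3/2})$. The score of the latent assignment is then within $48N/\sqrt K$ of the best score. Since $u\le w$ and $\ell=2(1-w)$, the excess risk is at most $114\sqrt{D/K}$. $\square$

## B Proof of the lower bound

### B.1 The task

Let $a_0\ge576$ be an absolute integer constant, fixed in Lemma B.1. Put
$$k=16,\qquad n=a_0C,\qquad b=4k^2n,\qquad m=\lfloor\sqrt{Db}/4\rfloor,\qquad\mu=m/b.$$
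Take $c_1=4k^2a_0$, so that $N\ge b$. Since $1\le D\le C$, we have $192\le m\le b/4$ and $\mu\ge\frac18\sqrt{D/b}$.

There are $N$ **labels**. A target is a nonempty set of labels. A prediction is a label or an abstention $\star$, and the loss is
$$\ell(i,y)=\mathbf 1_{i\notin y},\qquad\ell(\star,y)=\mu/8.$$

Form $\lfloor N/b\rfloor$ disjoint blocks of $b$ labels. Independently in each block:

1. choose distinct **hidden** labels $i_1,\dots,i_m$ uniformly;
2. independently for each $a\le m$, let $S_a$ consist of $i_a$ and a uniform set of $n-1$ non-hidden labels of the block.

The set $Y$ consists of all the $S_a$ from all blocks, together with the singleton of every non-hidden label. Thus $|Y|=N$, and each hidden label lies in exactly one target. Predicting each label once gives $R^*=0$.

Two outcomes of a block differ in at most $4m$ targets. By (3), $\operatorname{dep}(Y)\le8m^2/b\le D$.

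### B.2 Hidden labels are rarely found

Fix $\hat y,s,g$. For each predicted label $i$, choose one head $h(i)$ that predicts it. Call $i_a$ **found** if it is predicted and $\pi_{s,g}(S_a)=h(i_a)$.

**Lemma B.1.** *If $a_0$ is a large enough absolute constant, the expected number of found labels in each block is at most $m/4$.*

*Proof.* Write $s(i)=s_{h(i)}$ for predicted labels and $s(i)=0$ for the others. Consider the $k\times k$ assignment problem with costs $\|g_{S_a}-s(i_c)\|$ for $a,c\le k$, and independent uniform tie-breakers. Let $W$ be the event that it selects the identity.

If $i_1,\dots,i_k$ are all found, no permutation of their heads improves the global assignment, either in cost or in tie-breaking. Hence
$$\Pr(i_1,\dots,i_k\text{ are found})\le\Pr(W).$$

**Reduction to independent pairs.** Condition on $i_{k+1},\dots,i_m$. Let $\Omega$ be the rest of the block, so that $|\Omega|\ge b/2$. The tuple $(S_a,i_a)_{a\le k}$ is uniform subject to
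$$i_a\in S_a\subseteq\Omega,\qquad|S_a|=n,\qquad i_a\notin S_c\ \text{ for }c\ne a.$$
Let $\mathbb Q$ be the uniform law without the last constraint. Under $\mathbb Q$ the pairs are independent, and the constraint fails with probability at most $k^2n/|\Omega|\le\frac12$. So the conditional probability of $W$ is at most $2\mathbb Q(W)$.

**Replacing the labels.** Under $\mathbb Q$, replace $i_1,\dots,i_k$ one at a time by fresh uniform elements of $\Omega$. At step $a$, condition on all the sets $S_c$, the tie-breakers, and the current values of the other labels. The old label is then uniform on $S_a$, and the new label is uniform on $\Omega$.

Let $T\subseteq\Omega$ be the set of values $i$ of this label for which $W$ holds. A comparison between the identity and another permutation either does not involve $i$, or has the form
$$\|s(i)-g_{S_a}\|-\|s(i)-g_{S_c}\|<\tau\quad(\text{or}\le\tau) \tag{8}$$
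for some $c\ne a$ and some real $\tau$. For each $c$, only the strictest comparison matters.

Let $\mathcal T$ be the family of subsets of $\Omega$ cut out by $k-1$ conditions of the form (8), with arbitrary centers in $\mathbb R^C$ and arbitrary thresholds. Then $T\in\mathcal T$, and $\mathcal T$ does not depend on the sets $S_c$. Each replacement therefore lowers the probability of $W$ by at most
$$\eta=\mathbb E\max_{T\in\mathcal T}\Big(\frac{|T\cap S|}n-\frac{|T|}{|\Omega|}\Big),$$
where $S$ is a uniform $n$-subset of $\Omega$.

**Bounding $\eta$.** For centers $g,g'$, put $u=\|s(i)-g\|^2$ and $u'=\|s(i)-g'\|^2$. Squaring twice shows that the sign of $\sqrt u-\sqrt{u'}-\tau$ is determined by the signs of
$$\tau,\qquad u-u'-\tau^2,\qquad u'-u-\tau^2,\qquad(u-u')^2-2\tau^2(u+u')+\tau^4.$$
Over all $i\in\Omega$, these are at most $4b$ polynomials of degree at most $4$ in the $v=2C+1$ variables $(g,g',\tau)$.

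Warren's theorem [16], in the form given in [17], states that $M\ge v$ polynomials of degree at most $d$ in $v$ variables have at most $(8edM/v)^v$ sign patterns in $\{-,0,+\}^M$. Consequently
$$\ln|\mathcal T|\le k\big(\ln2+v\ln(128eb/v)\big)=O(C\ln a_0).$$

By Hoeffding's comparison for sampling without replacement [18], each variable $X$ in the maximum defining $\eta$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2/(8n)}$ for all real $\lambda$. It follows that
$$\eta\le\sqrt{\frac{\ln|\mathcal T|}{2n}}=O\Big(\sqrt{\frac{\ln a_0}{a_0}}\Big).$$
Fix $a_0$ so that $k\eta\le1/k!$.

**Conclusion.** After all replacements, the columns of the assignment problem are exchangeable, so $W$ has probability $1/k!$. Thus $\mathbb Q(W)\le2/k!$, and
$$\Pr(i_1,\dots,i_k\text{ are found})\le4/16!\le6^{-16}.$$
Let $Z$ count the found labels in the block. By symmetry,
$$\mathbb E(Z-k)_+^k\le\mathbb E\big[Z(Z-1)\cdots(Z-k+1)\big]\le(m/6)^k.$$
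Jensen's inequality gives $\mathbb EZ\le16+m/6\le m/4$. $\square$

### B.3 Impact on the predictions

*Proof of Theorem 4.2.* Suppose $\hat y$ leaves $q$ labels unpredicted. Let $N'\ge N/2$ be the number of labels that lie in blocks. At least $N'-q$ of them are predicted, and each is hidden with probability $\mu$.

Every head is matched, because $|Y|=N$. If a predicted label $i$ is hidden and not found, then head $h(i)$ has loss $1$. Lemma B.1 holds for all $s,g$, so
$$NR_C(\hat y)\ge\mu(N'-q)-\mu N'/4\ge\mu(3N/8-q).$$

Abstaining on every head has latent risk $\mu/8$. Every minimizer of $R_C$ must therefore have $q\ge N/4$.

An unpredicted label occurs as a singleton target with probability at least $1-\mu\ge\frac34$. That target costs at least $\mu/8$ under every head. Hence every minimizer satisfies
$$R(\hat y)\ge\frac14\cdot\frac34\cdot\frac\mu8\ge\frac3{1024}\sqrt{\frac D{c_1C}}.$$
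This proves the theorem with $c_0=3/(1024\sqrt{c_1})$. $\square$

## C Proof of the dependence bounds

*Proof of Proposition 5.1.* Let $\|F\|_\square\le1$.

**Independent groups.** We use the resampling argument behind the Efron–Stein inequality [19]. Let $Z_t$ be the union obtained by replacing $Y_1,\dots,Y_t$ with their copies, and let $Y^{(t)}$ be obtained by replacing only $Y_t$. Exchanging $Y_t$ and $Y_t'$ preserves the joint law. It swaps $Y$ with $Y^{(t)}$, and $Z_{t-1}$ with $Z_t$. Therefore
$$\begin{aligned}
\mathbb E\big[F(Y,Z_{t-1})-F(Y,Z_t)\big]
&=\tfrac12\mathbb E\big[F(Y,Z_{t-1})-F(Y,Z_t)-F(Y^{(t)},Z_{t-1})+F(Y^{(t)},Z_t)\big]\\
&\le\tfrac12\mathbb E|Y_t\triangle Y_t'|^2.
\end{aligned}$$
Summing over $t$ gives (3).

If $|Y_t|\le\kappa$, then $|Y_t\triangle Y_t'|^2\le2\kappa(|Y_t|+|Y_t'|)$, which gives the bound $2\kappa$. The first row of Table 1 is the case $\kappa=1$. The last row is the case $T=1$, $\kappa=N$.

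**Sequential exposure.** Reveal $Y$ in finitely many steps. Let $P_t$ be its conditional law after step $t$, and put $\Delta_t=P_t-P_{t-1}$. Extend $F$ bilinearly to signed measures. Since $(P_t)$ is a martingale,
$$\mathbb EF(Y,Y)-\mathbb EF(Y,Y')=\sum_t\mathbb EF(\Delta_t,\Delta_t).$$
Let $d_t$ be the least expected size of the symmetric difference under a coupling of $P_t$ and $P_{t-1}$. Using this coupling independently in the two arguments gives $F(\Delta_t,\Delta_t)\le d_t^2$. Thus $N\operatorname{dep}(Y)\le\sum_t\mathbb Ed_t^2$.

For a Markov chain, reveal the states in order. Two continuations can be coupled to disagree $i$ steps after time $t$ with probability at most $\theta^i$. Hence $d_t\le2/(1-\theta)$, which gives the stated bound.

For a strongly Rayleigh set, reveal the indicators $\zeta_t$ of the elements of $\mathcal Y$ one at a time. Let $p_t$ be the conditional mean of $\zeta_t$ given the past. These measures include the determinantal ones and have the stochastic covering property [20, Proposition 2.2]. That is, the laws of the unrevealed indicators given $\zeta_t=0$ and given $\zeta_t=1$ can be coupled to differ in at most one place. Hence $d_t\le2|\zeta_t-p_t|$, and
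$$\sum_t\mathbb Ed_t^2\le4\sum_t\mathbb E\zeta_t\le4N.$$

The dimensions in Table 1 now follow from Theorem 4.1. $\square$
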